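\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\begin{document}

\title{Sharp Asymptotics for a Linear-Quadratic Mean-Field Team\\
with Noisy Observation of the Average Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
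\maketitle

\begin{abstract}
We study $N$ cooperating agents who estimate a hidden, constant, scalar Gaussian state. Each agent has one private measurement of the state and then observes the average control of the population in private white noise. There is no limit on the amplitude or the switching rate of the controls. For fixed $a>2$, uniformly in $N\ge\eps^{-a}$ as $\eps\to0$, we prove that the least control energy per agent is $(8+o(1))\log(1/\eps)$ for accuracy $\eps$ with probability tending to one, and $(72/5+o(1))\log(1/\eps)$ for mean-square error $\eps^2$. Linear controls need energy of order $\eps^{-2}$ for this mean-square error. Consequently, as the control weight $\kappa$ tends to $0$ with $N\ge\kappa^{-a/2}$, the linear-quadratic-Gaussian team problem has optimal cost $(36/5+o(1))\kappa\log(1/\kappa)$, while the best linear cost is of order $\sqrt\kappa$.
\end{abstract}

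\section{Introduction}

Optimality conditions for partially observed systems have been developed for a long time; see \cite{Tang} for diffusions and \cite{BLM,WXX} for mean-field systems. Meng, Shi and Tang \cite{MST} allowed the observation drift to depend on the mean of the control, and obtained a necessary maximum principle in that generality. Their sufficient condition requires an observation drift that is free of the state and the control. Recently Fuhrman, Pham and Rud\`a \cite{FPR} derived a separated problem and a Bellman equation for observations that depend on the law of the control. In \cite{MST} and \cite{FPR} the mean-field term is unconditional, hence deterministic, so it does not itself reveal anything to the observer.

The situation changes when the agents share a hidden state. The average control is then random, and it can carry to each agent what the population knows collectively. The information pattern is nonclassical, and by Witsenhausen's example \cite{Wit} linear controls need not be optimal; see \cite{MS,GPS} for unbounded gaps and constant-factor approximations in that example. For large decentralized teams, near-optimality of symmetric policies and convergence to a mean-field limit are proved in \cite{SSY} and, with a common hidden state, in \cite{BK}. These are structural results and do not evaluate the optimal cost. The models closest to ours are those of Vives \cite{Viv} and of Amador and Weill \cite{AW}, where a continuum of agents learns a Gaussian parameter from noisy observations of the average action. The actions there are linear in the data.

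In this paper we determine how much a population can learn through its average control when all decentralized controls, linear or not, are allowed. We take a constant scalar state $\theta\sim\mathcal N(0,1)$, private measurements $Z^i=\theta+\xi^i$ and observations $dY^i=\bar u\,dt+dW^i$. Controls are charged only through their expected energy. For fixed $a>2$ and $N\ge\eps^{-a}$, the least energy per agent is asymptotically $\log(1/\eps)$ times the constant in the second row of the following table.
\begin{center}
\begin{tabular}{l|c|c}
 & accuracy $\eps$ in probability & mean-square error $\eps^2$\\ \hline
one sender who knows the parameter \cite{Mer,Bur} & $2$ & $12$\\
the population (Theorems \ref{th:nec} and \ref{th:suf}) & $8$ & $72/5$
\end{tabular}
\end{center}
So the dispersion of information costs exactly a factor $4$ in one case and $6/5$ in the other. Linear controls need exponentially more energy. Theorem \ref{th:cost} deduces the leading term of the optimal linear-quadratic-Gaussian (LQG) cost for a small control weight. The range of $N$ is the largest possible up to the endpoint exponent, because pooling all the measurements gives mean-square error $1/(N+1)$.

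The lower bounds rest on an energy formula, on a decoupling estimate valid for every control, and on a theorem of Burnashev \cite{Bur}. The upper bounds use a self-similar frequency-modulated signal which the agents generate as the average of their own nonlinear filters, although none of them knows it. We borrow several ideas. The link between information and filtering error is Duncan's \cite{Dun}. Reverse hypercontractivity \cite{Bor} was used for coding converses in \cite{LHV}. Analog codes built from expanding maps and growing frequencies, for a sender who knows the parameter, appear in \cite{CW,VC}. We bound posterior tails in the manner of \cite{IH}, and finite-population errors by the relative entropy method of \cite{JW}.

Section 2 sets up the problems and records the published results we use. Section 3 proves the two estimates behind the lower bounds, and Section 4 constructs the self-similar control. In Section 5 we prove the necessary and the sufficient energy bounds and compute the optimal cost.

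\section{Formulation of Problem}

Fix $T>0$ and $N\ge1$. Let $\theta,\xi^0,\dots,\xi^N$ be standard normal variables and $W^0,\dots,W^N$ standard Brownian motions, all independent. We write $H(\mu|\mu')$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms. We identify $\mathbb C$ with $\R^2$, with real inner product $\la\cdot,\cdot\ra$ and imaginary unit $\ii$. The projection of $x\in\R$ onto $[-r,r]$ is $[x]_r$. Constants $C$ may change between occurrences and never depend on $N$, $\eps$ or $\kappa$. For $0<\eps<1$ we put $\ell=\log(1/\eps)$.

The observations are
\begin{equation}\label{eq:obs}
Z^i=\theta+\xi^i,\qquad dY^i(t)=\bar u(t)\,dt+dW^i(t),\quad Y^i(0)=0,\qquad
\bar u(t)=\frac1N\sum_{k=1}^Nu^k(t).
\end{equation}
The indices $1\le i\le N$ are the agents. Agent $i$ applies the control $u^i$ and at time $T$ announces an estimate $v^i$ of $\theta$. The index $0$ is a \emph{listener}, who observes but applies no control and is used only in the proofs.

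\begin{definition}
A control $(u^i,v^i)_{1\le i\le N}$ is \emph{admissible} if there is a partition $0=t_0<\dots<t_n=T$ with the following properties. On $[t_{j-1},t_j)$, the process $u^i$ equals a square integrable Borel function of $Z^i$ and the first $j-1$ increments of $Y^i$. The estimate $v^i$ is a Borel function of $Z^i$ and all $n$ increments. The control is \emph{symmetric} if these functions do not depend on $i$. It is \emph{linear} if the functions defining the $u^i$ are affine; the $v^i$ may still be arbitrary.
\end{definition}

The partition is part of the control. Multiply the $j$th control value by $\sqrt{t_j-t_{j-1}}$ and divide the $j$th increment by the same number. Then \eqref{eq:obs} becomes a sequence of rounds
\begin{equation}\label{eq:rounds}
Y^i_j=\bar u_j+W^i_j,\qquad 0\le j\le n,
\end{equation}
with independent standard normal $W^i_j$, where we set $\bar u_0=\theta$, $W^i_0=\xi^i$ and $Y^i_0=Z^i$. Write $\mathbf Y^i=(Y^i_0,\dots,Y^i_n)$ and
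\begin{gather*}
\cE=\frac1N\sum_{i=1}^N\E\int_0^T|u^i|^2dt=\frac1N\sum_{i=1}^N\sum_{j=1}^n\E|u^i_j|^2,
\qquad \cS=\sum_{j=1}^n\E|\bar u_j|^2\le\cE,\\
\cD=\frac1N\sum_{i=1}^N\E|v^i-\theta|^2,\qquad
\cP(\eps)=\frac1N\sum_{i=1}^N\PP(|v^i-\theta|>\eps).
\end{gather*}

\begin{pro}\label{pro:energy}
Minimize the energy $\cE$ over admissible controls, subject to $\cP(\eps)\le\beta$ for a given small $\beta$, or subject to $\cD\le\eps^2$.
\end{pro}

\begin{pro}\label{pro:lqg}
Given $\kappa>0$, minimize the LQG cost $J=\cD+\kappa\cE$. We denote its infimum over admissible controls by $V_N(\kappa)$, and over linear controls by $V_N^{\rm lin}(\kappa)$.
\end{pro}

It is convenient to build controls in the weak formulation, as in \cite{MST}, and to allow vector observations. Under a reference measure, let $Y^0,\dots,Y^N$ be independent $d$-dimensional Brownian motions on a finite interval $[0,T']$, independent of $(\theta,Z^0,\dots,Z^N)$. A \emph{weak control} consists of bounded $\R^d$-valued processes $u^i$, progressive for the filtration of $(Z^i,Y^i)$, and bounded functionals $v^i$ of $(Z^i,Y^i)$. It is evaluated under the measure with density
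\[
\rho=\exp\Big(\sum_{i=0}^N\int_0^{T'}\la\bar u,dY^i\ra-\frac{N+1}2\int_0^{T'}|\bar u|^2dt\Big).
\]
Under this measure \eqref{eq:obs} holds, by Girsanov's theorem. For a symmetric control, $v^0$ denotes the common estimator applied to the listener's data. Weak controls do not change any of the infima above:

\begin{lemma}\label{lem:weak}
For every weak control, with any $d$ and $T'$, there is a sequence of admissible controls, with the same bound on the $v^i$, along which $\cE$ and the laws of $(\theta,v^i)$ converge to those of the weak control. If the weak control is symmetric, the sequence can be chosen symmetric and the convergence includes $i=0$.
\end{lemma}

\begin{proof}
Under the reference measure, approximate $u^i$ in $L^2$ by elementary processes that depend on $Z^i$ and finitely many past increments of $Y^i$. Approximate $v^i$ in the same way, keep the bounds, and use a common partition. The densities converge in probability and have mean one, so they converge in $L^1$. This gives the stated convergence. An elementary control has the form \eqref{eq:rounds} with vector rounds. One vector round can be played as $d$ scalar rounds with the same energy, and any finite number of rounds fits in $[0,T]$.
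\end{proof}

Besides standard properties of mutual information, we use three published results. The first is the variational formula
\begin{equation}\label{eq:DV}
H(\mu|\mu')=\sup_{f\text{ bounded}}\big\{\mu(f)-\log\mu'(e^f)\big\}.
\end{equation}
For $0\le f\le1$ we have $e^f\le1+2f$ and $e^{-f}\le1-f/2$, so \eqref{eq:DV} gives
\begin{equation}\label{eq:transfer}
\mu(f)\le2\mu'(f)+H(\mu|\mu'),\qquad \mu'(f)\le2\mu(f)+2H(\mu|\mu').
\end{equation}

The second is Borell's reverse hypercontractive inequality \cite{Bor} with exponents $1/2$ and $0$. Let $\gamma$ be the standard normal law and $\mathsf T\varphi(x)=\int\varphi((x+y)/\sqrt2)\,\gamma(dy)$. If $\varphi$ is Borel and lies between two positive constants, then
\begin{equation}\label{eq:borell}
2\log\int\sqrt\varphi\,d\gamma\le\int\log\mathsf T\varphi\,d\gamma .
\end{equation}

The third is Burnashev's converse \cite[Theorem 3]{Bur}; see also \cite[Section II]{WM}. For every $n$, every Borel map $s:[0,1]\to\R^n$ with $|s|^2\le A$, and every estimator $\hat\vartheta$,
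\begin{equation}\label{eq:bur}
\sup_{\vartheta\in[0,1]}\E|\hat\vartheta(s(\vartheta)+W)-\vartheta|^2\ge e^{-A/6-o(A)}\qquad(A\to\infty).
\end{equation}
Here $W$ is standard normal in $\R^n$ and the term $o(A)$ depends only on $A$.

\section{An Energy Formula and a Decoupling Estimate}

In this section we fix an arbitrary admissible control. Put
\[
\hat u^i_j=\E[\bar u_j\,|\,Y^i_0,\dots,Y^i_{j-1}],\qquad
\cI=\frac1N\sum_{i=1}^NI(\theta;\mathbf Y^i)-\frac12\log2 .
\]
Since $I(\theta;Z^i)=\frac12\log2$, the number $\cI$ is the information gained through the average control. An agent learns only from the part of $\bar u$ that it cannot predict, but it can help to produce only the part that it can predict. The next lemma expresses this conflict.

\begin{lemma}\label{lem:energy}
For every $\lambda\in\R$,
\begin{equation}\label{eq:identity}
\lambda^2\cE=(2\lambda-1)\cS+\frac1N\sum_{i=1}^N\sum_{j=1}^n
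\Big(\E|\bar u_j-\hat u^i_j|^2+\E|\lambda u^i_j-\hat u^i_j|^2\Big).
\end{equation}
Consequently
\begin{equation}\label{eq:energy}
\lambda^2\cE\ge2\cI+(2\lambda-1)\cS,\qquad\text{and in particular}\qquad\cE\ge8\cI .
\end{equation}
\end{lemma}

\begin{proof}
Since $u^i_j$ is a function of $Y^i_{<j}$, we have $\E[u^i_j\hat u^i_j]=\E[u^i_j\bar u_j]$. The average of this over $i$ is $\E|\bar u_j|^2$. Also $\E|\bar u_j-\hat u^i_j|^2=\E|\bar u_j|^2-\E|\hat u^i_j|^2$. Expanding the last square in \eqref{eq:identity} now proves the identity.

The differential entropy of $Y^i_j$ given $Y^i_{<j}$ is at most that of a normal variable with variance $1+\E|\bar u_j-\hat u^i_j|^2$. Given $(\theta,Y^i_{<j})$ it is at least that of $W^i_j$. Hence
$I(\theta;Y^i_j|Y^i_{<j})\le\frac12\E|\bar u_j-\hat u^i_j|^2$.
The chain rule gives the first inequality in \eqref{eq:energy}, and $\lambda=1/2$ gives the second.
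\end{proof}

The noise of an agent re-enters its own observation through $\bar u$, and the other agents may amplify it. The next lemma shows that an average agent nevertheless sees almost the same law as the listener. It requires no regularity of the control, and the bound is only linear in the energy.

\begin{lemma}\label{lem:dec}
Let $\mu^i$ be the law of $(\theta,\mathbf Y^i)$. Then
\[
\sum_{i=1}^NH(\mu^i|\mu^0)\le2\cS .
\]
\end{lemma}

\begin{proof}
Write $W^0_j=(B_j+B_j')/\sqrt2$ with independent standard normal $B_j,B_j'$, and put $U_j=\bar u_j+B_j/\sqrt2$. For $-1\le j\le n$ let $\mathscr F_j$ be generated by $\theta$ and the $W^k_r$ with $1\le k\le N$ and $r\le j$. Then $\bar u_j$ is $\mathscr F_{j-1}$-measurable.

Fix $i\ge1$ and a Borel function $F(\theta,y_0,\dots,y_n)$ lying between two positive constants. For $-1\le j\le n$ define
\[
F_j(\theta,y_{\le j},x_{>j})=\E_{B'}F\big(\theta,y_{\le j},x_{>j}+B'_{>j}/\sqrt2\big),\qquad
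\Phi_j=\E\log F_j(\theta,Y^i_{\le j},U_{>j}).
\]
Then $\Phi_n=\mu^i(\log F)$, and $\Phi_{-1}\le\log\mu^0(F)$ by Jensen's inequality.

To compare $\Phi_j$ with $\Phi_{j-1}$, let $\mathscr H_j=\mathscr F_{j-1}\vee\sigma(U_{>j})$, and let $\chi$ be the conditional law of $W^i_j$ given $\mathscr H_j$. The random function
$\varphi(w)=F_j(\theta,Y^i_{<j},\bar u_j+w,U_{>j})$
is $\mathscr H_j$-measurable, and $B_j$ is independent of $\mathscr H_j$. Therefore
\[
\Phi_j=\E\int\log\varphi\,d\chi,\qquad \Phi_{j-1}=\E\int\log\mathsf T\varphi\,d\gamma .
\]
Apply \eqref{eq:DV} with $f=\frac12\log\varphi$, and then \eqref{eq:borell}. Since $W^i_j$ has law $\gamma$ and is independent of $\mathscr F_{j-1}$, we get
\[
\Phi_j-\Phi_{j-1}\le2\,\E H(\chi|\gamma)=2I(W^i_j;U_{>j}\,|\,\mathscr F_{j-1}).
\]
Summing over $j$ and taking the supremum over $F$ gives, with $U=(U_0,\dots,U_n)$,
\[
H(\mu^i|\mu^0)\le2\sum_{j=0}^nI(W^i_j;U\,|\,\mathscr F_{j-1}).
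\]

Given $\mathscr F_{j-1}$, the variables $W^1_j,\dots,W^N_j$ are independent, so the sum of their informations about $U$ is at most their joint information. Let $\Xi=(W^k_j)_{1\le k\le N,\,0\le j\le n}$. By the chain rule,
\[
\sum_{i=1}^NH(\mu^i|\mu^0)\le2I(\Xi;U\,|\,\theta)\le\sum_{j=1}^n\log\big(1+2\E|\bar u_j|^2\big)\le2\cS .
\]
The middle step is the Gaussian maximum entropy bound; $U_0$ contributes nothing because $\bar u_0=\theta$.
\end{proof}

\section{A Self-Similar Control}

Fix $Q>4$ and put
\[
\lambda=1-\frac2Q,\qquad\alpha=\min\Big\{1,\frac{Q-4}8\Big\},\qquad
s(t,z)=\sqrt{Q/t}\,\big(e^{\ii tz}-\mathbf 1_{\{t\le1\}}\big)\quad(t>0,\ z\in\R).
\]
Under $\PP_z$ let $dY=s(t,z)\,dt+dB$, where $B$ is a standard planar Brownian motion. The likelihood
\[
\mathcal L_t(y)=\exp\Big(\int_0^t\la s(r,y),dY\ra-\frac12\int_0^t|s(r,y)|^2dr\Big)
\]
is defined pathwise by integration by parts and is continuous in $(t,y)$. Let $\pi_t$ be the probability measure with density $p_t(y)=\mathcal L_t(y)/\int_\R\mathcal L_t$, with the convention $\pi_t=\delta_0$ if the integral is infinite. Set
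\[
m_t=\int e^{\ii ty}\,\pi_t(dy).
\]

\begin{lemma}\label{lem:chirp}
For all $z\in\R$ and $t>0$, the integral $\int_\R\mathcal L_t$ is finite $\PP_z$-a.s., and
\begin{gather}
\E_z\,\pi_t\{y:|y-z|>r/t\}\le Cr^{-\alpha}\qquad(r\ge1),\label{eq:tail}\\
\E_zm_t=\lambda e^{\ii tz},\qquad\E_z|m_t|^2=\lambda,\label{eq:eigen}
\end{gather}
where $C$ depends only on $Q$.
\end{lemma}

\begin{proof}
Let $f_x(r)=\sqrt{Q/r}\,(e^{\ii rx}-1)$ and $d\tilde B=e^{-\ii rz}dB$. Then $\tilde B$ is a planar Brownian motion and
\[
\Lambda_t(x):=\log\frac{\mathcal L_t(z+x)}{\mathcal L_t(z)}
=\int_0^t\la f_x,d\tilde B\ra-\frac12\int_0^t|f_x|^2dr .
\]
So the law of $\Lambda$ does not depend on $z$. By Brownian scaling, $\Lambda_t(\cdot)$ has the law of $\Lambda_1(t\,\cdot)$. It therefore suffices to treat $z=0$.

\emph{Step 1: tails.} In $L^2(0,1)$ we have $\|f_x-f_y\|=d(x-y)$, where
\[
d(x)^2=2Q\int_0^{|x|}\frac{1-\cos r}r\,dr=2Q\log(1+|x|)+O(1).
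\]
For $k\in\mathbb Z$ let $J_k=\int_k^{k+1}e^{\Lambda_1(x)}dx$. Write $\sqrt{J_k/J_0}=J_k/\sqrt{J_kJ_0}$ and apply Jensen's inequality to the two integrals in the denominator:
\[
\sqrt{J_k/J_0}\le\int_k^{k+1}\exp\Big(\Lambda_1(x)-\frac12\int_k^{k+1}\Lambda_1(y)dy-\frac12\int_0^1\Lambda_1(y)dy\Big)dx .
\]
Because $d$ is bounded on $[-1,1]$, the exponent is Gaussian with mean $-d(x)^2/4+O(1+d(x))$ and standard deviation $d(x)/2+O(1)$. Its exponential has mean $\exp(-d(x)^2/8+O(1+d(x)))$. Since $Q/4>1+\alpha$, it follows that
\[
\E\sqrt{J_k/J_0}\le C(1+|k|)^{-1-\alpha}.
\]
Hence $\sum_k\sqrt{J_k}$, and so $\sum_kJ_k$, is finite a.s. Moreover $\pi_1([k,k+1])\le\min\{1,J_k/J_0\}\le\sqrt{J_k/J_0}$. Summing over $k$ and scaling prove \eqref{eq:tail}.

\emph{Step 2: the two moments agree.} We have $p_t(y)=p_t(0)\mathcal L_t(y)/\mathcal L_t(0)$. A change of measure and translation invariance give
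\[
\E_0[\overline{m_t}\,p_t(y)]=\E_y[\overline{m_t}\,p_t(0)]=e^{-\ii ty}\,\E_0[\overline{m_t}\,p_t(-y)].
\]
Multiplying by $e^{\ii ty}$ and integrating in $y$, we obtain $\E_0|m_t|^2=\E_0\overline{m_t}$. Call this real number $\lambda'$. By scaling it does not depend on $t$.

\emph{Step 3: their value.} Let $\Pi_t=\int_\R e^{\Lambda_t(x)}dx$. For $t\ge1$,
\[
\log\Pi_t-\log\Pi_1=\int_1^t\sqrt{Q/r}\,\la m_r-1,dB\ra-\frac Q2\int_1^t|m_r-1|^2\,\frac{dr}r .
\]
Indeed, if the $x$-integrals are restricted to $[-k,k]$, this is the stochastic Fubini theorem and It\^o's formula. We may then let $k\to\infty$, because the integrands are bounded and converge by Step 1.

By Step 2, $\E_0|m_r-1|^2=1-\lambda'$. So the variables $(\log\Pi_t-\log\Pi_1)/\log t$, $t\ge e$, have mean $-Q(1-\lambda')/2$, and they are bounded in $L^2$. On the other hand $\Pi_t$ has the law of $\Pi_1/t$, so they tend to $-1$ in probability. Thus $Q(1-\lambda')=2$, that is, $\lambda'=\lambda$.
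\end{proof}

By \eqref{eq:eigen}, the control $\lambda^{-1}\sqrt{Q/t}\,m_t$ has mean $s(t,z)$ for $t>1$. So an infinite population using it reproduces the signal that it is filtering. Reaching accuracy of order $1/R$ costs energy
\[
\int_1^R\frac{Q}{\lambda t}\,dt=\frac{Q^2}{Q-2}\log R .
\]
The coefficient tends to $8$ as $Q\downarrow4$ and equals $72/5$ at $Q=12$.

We now estimate what happens in a finite population. Let $R\ge\ell\ge2$ and $\max\{N^{-1/2},e^{-\ell^2/2}\}\le\nu\le1$. Let $G$ be a set of $wN$ agents with $w\ge1/2$, called \emph{members}. Suppose that they hold independent, identically distributed pairs of a \emph{seed} $X^i$ and a \emph{gain} $g^i$, where
\begin{equation}\label{eq:seed}
X^i\sim\mathcal N(z,1),\quad|z|\le\ell,\qquad g^i\text{ is independent of }X^i,\quad|g^i|\le2,\quad|w\,\E g^i-1|\le\nu .
\end{equation}
In a \emph{block}, the other agents apply zero, and the members apply the planar control
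\begin{equation}\label{eq:block}
u^i(t)=g^i\sqrt{Q/t}\times
\begin{cases}
\exp\big(\ii t[X^i]_{2\ell}+t^2/2\big)-1,&0<t\le1,\\
\lambda^{-1}m^i_t,&1<t\le R.
\end{cases}
\end{equation}
Here $m^i_t$ is the functional $m_t$ of the member's own observation during the block. Note that
\begin{equation}\label{eq:bounds}
|u^i(t)|\le C\min\{\ell\sqrt t,1/\sqrt t\}\quad(t\le1),\qquad|u^i(t)|\le4\sqrt{Q/t}\quad(t>1).
\end{equation}
We extend $\PP_z$ by giving the pairs $(X^i,g^i)$ the same law and giving the members independent observations with drift $s(\cdot,z)$, independent of the pairs.

\begin{lemma}\label{lem:block}
There is $C_0$, depending only on $Q$, such that
\[
\E\int_0^R|\bar u(t)-s(t,z)|^2dt\le R^{C_0}\nu^2,\qquad
\E\Big|\frac1N\sum_{i\in G}f^i-w\,\E_zf\Big|^2\le R^{C_0}\nu^2 .
\]
Here $f$ is any complex functional of one member's seed, gain and observation with $|f|\le1$, and $f^i$ is its value for member $i$.
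\end{lemma}

\begin{proof}
Let $H(t)$ be the relative entropy, with respect to $\PP_z$, of the true law of all members' data up to time $t$. By Girsanov's theorem,
$H(t)=\frac{wN}2\E\int_0^t|\bar u-s(\cdot,z)|^2dr$.

Suppose that $f$ depends only on the data up to time $t$, and put $\Delta_f=N^{-1}\sum_Gf^i-w\E_zf$. By Hoeffding's inequality, $\E_z\exp(cN|\Delta_f|^2)\le2$ for an absolute $c>0$. So \eqref{eq:DV} gives
\begin{equation}\label{eq:lln}
\E|\Delta_f|^2\le C\,(1+H(t))/N .
\end{equation}

For $t\le1$ the members' controls are independent and bounded by $C\ell$. We also have $\E e^{\ii tX^i+t^2/2}=e^{\ii tz}$ and $\E|X^i-[X^i]_{2\ell}|\le e^{-\ell^2/2}$. Hence $\E|\bar u(t)-s(t,z)|^2\le C\ell^2\nu^2$, and $H(1)\le C\ell^2N\nu^2$.

For $t>1$, apply \eqref{eq:lln} to the control divided by $4\sqrt{Q/t}$. With \eqref{eq:eigen} and \eqref{eq:seed}, this gives $H'(t)\le Ct^{-1}(N\nu^2+H(t))$ a.e. By Gronwall's inequality, $H(R)\le C\ell^2R^CN\nu^2$. Since $R\ge\ell\ge2$, both assertions follow.
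\end{proof}

The last lemma of this section lets the members make up for a small fraction of absent agents at bounded cost.

\begin{lemma}\label{lem:gain}
For every integer $p\ge2$ and every $\delta>0$, there are constants $A,C$ and a Borel function $g$ with $|g-1|\le\delta$ such that, for standard normal $\xi$,
\[
|w\,\E g(Aw+\xi)-1|\le C(1-w)^p,\qquad0\le w\le1 .
\]
\end{lemma}

\begin{proof}
For bounded $\varphi$ we have $\E\varphi(y+\xi)=\sum_ky^k\,\E[\varphi(\xi)\mathrm{He}_k(\xi)]/k!$, where $\mathrm{He}_k$ are the Hermite polynomials. The Gram matrix of $\mathrm{He}_0,\dots,\mathrm{He}_{p-1}$ in $L^2([-1,1],\gamma)$ is invertible. So for $1\le j<p$ there is a bounded $\varphi_j$ with $\E\varphi_j(y+\xi)=y^j+O(|y|^p)$ on bounded sets. Take
\[
g(x)=1+\sum_{j=1}^{p-1}(-A)^{-j}\varphi_j(x-A),
\]
with $A$ so large that $|g-1|\le\delta$. Then $\E g(Aw+\xi)=\sum_{j=0}^{p-1}(1-w)^j+O((1-w)^p)$. Multiplying by $w$ proves the claim.
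\end{proof}

\section{Main Results}

We begin with the lower bounds for Problem \ref{pro:energy}. In the next two theorems, $o(1)$ refers to $\eps\to0$ and is uniform in $N$ in the stated range.

\begin{theorem}[{\bf Necessary Energy}]\label{th:nec}
Every admissible control has the following properties.
\begin{enumerate}
\item[(i)] For any $N$, if $\cP(\eps)\le\beta$, then $\cE\ge8(1-\beta)\log(1/\eps)-12\log2$.
\item[(ii)] If $N\ge\eps^{-2}$ and $\cD\le\eps^2$, then $\cE\ge(72/5-o(1))\log(1/\eps)$, uniformly over controls.
\item[(iii)] If $N\ge\eps^{-2}$, $\cD\le\eps^2$, $\eps\le1/10$ and the control is linear, then $\cE\ge\eps^{-2}/100$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Under the product of the laws of $\theta$ and $\mathbf Y^i$, the event $\{|v^i-\theta|\le\eps\}$ has probability at most $\eps$. Apply \eqref{eq:DV} to $\ell$ times its indicator:
\[
I(\theta;\mathbf Y^i)\ge\ell\,\PP(|v^i-\theta|\le\eps)-\log2 .
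\]
Average over $i$ and use $\cE\ge8\cI$.

(ii) We may assume $\ell\ge1$ and $\cS\le\cE\le15\ell$. We first show that
\begin{equation}\label{eq:S}
\cS\ge(12-o(1))\ell .
\end{equation}
By \eqref{eq:transfer} and Lemma \ref{lem:dec}, the estimator $v$ of some agent, applied to the listener's data, satisfies
\[
\E\min\{|v(\mathbf Y^0)-\theta|^2,1\}\le2\eps^2+4\cS/N\le D:=62\,\ell\eps^2 .
\]
The vector $(\bar u_1,\dots,\bar u_n)$ is a Borel function $\mathbf u(\theta,\Xi)$ of the state and the agents' noises $\Xi$. Let $e(\theta,\Xi)$ be the conditional expectation of the above loss given $(\theta,\Xi)$.

Fix $0<\delta<1$ and choose $B$ with $\PP(|\theta|>B)\le\delta/8$. By Markov's inequality, the three conditions
\[
|\mathbf u|^2\le(1+\delta)\cS,\qquad e\le8D/\delta,\qquad|\theta|\le B
\]
hold together with probability at least $\delta/2-\delta/8-\delta/8=\delta/4$. Since $\Xi$ is independent of $\theta$, we can fix a value of $\Xi$ and a compact set $F$, of Lebesgue measure $|F|\ge\delta/4$, such that they hold for all $\theta\in F$.

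The function $\Phi(x)=|F\cap(-\infty,x]|/|F|$ is $4/\delta$-Lipschitz and maps $F$ onto $[0,1]$. Let $\Psi(\vartheta)$ be the smallest point of $F$ that it maps to $\vartheta$. Encode $\vartheta\in[0,1]$ by the signal $(\Psi(\vartheta),\mathbf u(\Psi(\vartheta),\Xi))$, and decode by $\Phi\circ v$. The signal has energy at most $B^2+(1+\delta)\cS$, and the mean-square error is at most $128D/\delta^3$ for every $\vartheta$. By \eqref{eq:bur},
\[
B^2+(1+\delta)\cS\ge(6-o(1))\log(1/D)=(12-o(1))\ell .
\]
As $\delta$ is arbitrary, \eqref{eq:S} follows.

Next, the Gaussian rate-distortion bound $I(\theta;\mathbf Y^i)\ge-\frac12\log\E|v^i-\theta|^2$ and Jensen's inequality give $\cI\ge\ell-\frac12\log2$. Now take $\lambda=5/6$ in \eqref{eq:energy}:
\[
\frac{25}{36}\,\cE\ge2\cI+\frac23\,\cS\ge(10-o(1))\ell .
\]

(iii) For a linear control, $\mathbf u=k\theta+r(\Xi)$ with a deterministic vector $k$ satisfying $|k|^2\le\cS$. Given $(\Xi,\mathbf Y^0)$, the state is normal with variance $1/(2+|k|^2)$. So any estimate made by the listener is within $2\eps$ of $\theta$ with probability at most $2\eps\sqrt{2+\cS}$. For the agents, this probability is at least $3/4$ on average. By \eqref{eq:transfer} and Lemma \ref{lem:dec},
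\[
3/4\le4\eps\sqrt{2+\cS}+2\cS\eps^2 .
\]
This is false if $\eps\le1/10$ and $\cS\le\eps^{-2}/100$.
\end{proof}

We now show that the constants $8$ and $72/5$ are attained.

\begin{theorem}[{\bf Sufficient Energy}]\label{th:suf}
Fix $a>2$. For all small $\eps$ and all $N\ge\eps^{-a}$:
\begin{enumerate}
\item[(i)] some symmetric admissible control has $\cP(\eps)=o(1)$ and $\cE\le(8+o(1))\log(1/\eps)$;
\item[(ii)] some symmetric admissible control has $\cD\le\eps^2$ and $\cE\le(72/5+o(1))\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A single block with $R\approx1/\eps$ is not enough, because of the factor $R^{C_0}$ in Lemma \ref{lem:block}. We use $K$ shorter blocks, each of which finds one digit of $\theta$ in a large base. Each block is played in observation coordinates labelled by the preceding digits, so its energy also protects those digits.

\emph{Step 1: parameters.} Fix $Q>4$ and $0<\delta<1/4$. Put $n_0=\lceil8/(Q-4)\rceil$, take an integer $K>n_0+1$, and set
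\[
M=\eps^{-1/(K-n_0-1)},\quad R=M^{1/(1-2\delta)},\quad L=\log R,\quad
\varrho=R^{\delta-1},\quad\eta=R^{-\alpha\delta/2},\quad\nu=\eps^{a/2}.
\]
Note that $M\varrho=R^{-\delta}\to0$. Since $a>2$, for all large $K$ we have
\begin{equation}\label{eq:K}
R^{C_0+1}\nu^2\le\eps^{1+a/2}.
\end{equation}
Fix such a $K$. As $\eta$ is a positive power of $\eps$, we can choose $p$ with $\eta^p=o(\nu)$. Take $A$ and $g$ from Lemma \ref{lem:gain}. Until Step 7, constants may depend on $a,Q,\delta,K$, and $\eps$ is small.

\emph{Step 2: the control.} For $0\le k\le K-2$ choose a shift $\tau_k\in[0,1]$. Divide $\R$ into half-open \emph{cells of level $k$}, of length $1/M$, with centres in $(\tau_k+\mathbb Z)/M$. Keep the cells that meet $[-\ell-1,\ell+1]$. We name a cell by its centre $c$, and write $D(x,c)$ for the distance from $x$ to the cell.

A \emph{node} of depth $k\le K-1$ is a string $b=c_0\cdots c_{k-1}$ of cells of levels $0,\dots,k-1$. We define a symmetric weak control in which each node has its own observation coordinates. To \emph{send} a value means to apply it as a constant control for one unit of time, in coordinates reserved for that purpose; agents who do not send apply zero. An agent's \emph{reading} is the resulting increment of its observation.

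All agents are members of the root, with seed $Z^i$ and gain $1$, and we put $z_\emptyset=\theta$. The nodes are processed in order of depth. The members of a node $b$ play the block \eqref{eq:block} in the coordinates of $b$. Let $\bar u_b$ be the average control in this block, let $\hat z^i$ be a median of member $i$'s measure $\pi_R$, and let
\[
\zeta_b=\frac1N\sum_{i\text{ member of }b}g^i\lambda^{-1}m^i_M .
\]
If $b$ has depth at most $K-2$, its children $bc$ are prepared as follows.
\begin{enumerate}
\item[(a)] A member $i$ of $b$ becomes a member of $bc$ if $D(\hat z^i,c)\le4\varrho$. It \emph{objects} to $bc$ if $\varrho<D(\hat z^i,c)\le6\varrho$. It may do both.
\item[(b)] The agents who object to $bc$ send $\ell$.
\item[(c)] The members of $bc$ send $A$. Each takes $g$ of its reading as its gain at $bc$.
\item[(d)] The members of $b$ send $g^i\lambda^{-1}m^i_M$, using their gains at $b$. Each member of $bc$ multiplies its reading by $e^{-\ii Mc}$ and takes the imaginary part as its seed at $bc$. This seed equals $z_{bc}:=\operatorname{Im}(e^{-\ii Mc}\zeta_b)$ plus a fresh standard normal variable.
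\end{enumerate}

It remains to define the estimate. Let $\Gamma=R^{-1}\mathbb Z\cap[-\ell-1,\ell+1]$. A \emph{path} $x=(x_0,\dots,x_{K-1})\in\Gamma^K$ determines the level-$k$ cells $c_k$ containing $x_k$ for $k\le K-2$, and the nodes $b_k=c_0\cdots c_{k-1}$. Its template $\sigma(x)$ equals $s(t,x_k)$, $1<t\le R$, in the block of $b_k$ for each $k$, and is zero elsewhere. Every template has squared $L^2$ norm $KQL$.

An observer rejects a node if its reading in (b) exceeds $\ell/2$. Among paths with no rejected node, it selects one that maximizes the score $\int\la\sigma(x),dY\ra$, and announces
\[
v=\big[\phi_{c_0}\circ\dots\circ\phi_{c_{K-2}}(0)\big]_\ell,\qquad
\phi_c(y)=c+M^{-1}\arcsin\big([y]_{\sin1}\big).
\]
If there is no such path, it announces $0$. Each $\phi_c$ is $2/M$-Lipschitz.

\emph{Step 3: the behaviour of the population.} Put $e_b=|\zeta_b-e^{\ii Mz_b}|$. A member of $b$ is \emph{accurate} if $|\hat z^i-z_b|\le\varrho$. The node $b$ is \emph{regular} if
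\[
\int_0^R|\bar u_b-s(\cdot,z_b)|^2dt\le1,\qquad e_b\le1,\qquad\text{and at most $\eta N$ of its members are inaccurate.}
\]
The root is \emph{live} if $|\theta|\le\ell$. A child $bc$ is live if $b$ is live and regular and $D(z_b,c)\le3\varrho$.

A node has at most two live children, so there are at most $2^K$ live nodes. Every accurate member of a node joins all its live children. Hence a live node $b$ has at least $(1-K\eta)N$ members. It also has $|z_b|\le\ell$, since $|z_b|\le2$ unless $b$ is the root.

Condition on $\theta$ and on all observations up to the end of the block of the parent of $b$; for the root, condition on $\theta$ alone. This fixes $z_b$, the members of $b$, and whether $b$ is live. If it is live, then \eqref{eq:seed} holds by (c), (d) and Lemma \ref{lem:gain}, so Lemma \ref{lem:block} applies. Together with \eqref{eq:eigen}, it bounds the conditional mean of $e_b^2$ by $CR^{C_0}\nu^2$. By \eqref{eq:tail}, a member is inaccurate with $\PP_{z_b}$-probability at most $CR^{-\alpha\delta}\le\eta/2$. By Lemma \ref{lem:block} and Markov's inequality, $b$ fails to be regular with conditional probability at most $CR^{C_0}\nu^2\eta^{-2}$.

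Let $\cG$ be the event that the root is live and every live node is regular. Since $\eta^{-2}\le R$, \eqref{eq:K} gives
\begin{equation}\label{eq:good}
\PP(\cG^c)+\E\sum_{b\text{ live}}e_b^2\le C\eps^{1+a/2}.
\end{equation}
On $\cG$, the children $bc$ of a live node have the following properties, by (a).
\begin{itemize}
\item The \emph{central} child, whose cell contains $z_b$, is live and has at most $\eta N$ objectors.
\item If $3\varrho<D(z_b,c)\le5\varrho$, every accurate member of $b$ objects, so there are at least $3N/4$ objectors. We call such a child \emph{contested}.
\item If $D(z_b,c)>5\varrho$, the child and all its descendants have at most $\eta N$ members. We call these nodes \emph{faint}. By \eqref{eq:bounds}, their average controls satisfy $\int_1^R|\bar u|^2dt\le16Q\eta^2L\le1$.
\end{itemize}
So every child of a live node is live, contested or faint.

\emph{Step 4: the path selected by the listener.} Condition on $\theta$ and the data of all $N$ agents, and suppose that $\cG$ holds. The listener's noise is independent of these variables. Except with probability $Ce^{-\ell^2/32}$, the listener rejects every contested child of a live node and no central one. Assume that this happens.

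Let $b_j$ be the last live node of the selected path $x$, and put $n=K-1-j$. If $n\ge1$, the nodes $b_{j+1},\dots,b_{K-1}$ are faint. Define a second path $x'$ as follows. For $k<j$ let $x'_k=x_k$. For $k\ge j$, successively, let $x'_k\in\Gamma$ be within $1/R$ of $z_{b'_k}$ and, if $k\le K-2$, in the same cell. After $b_j$ this path follows central children. So all its nodes are live and none is rejected, and the score of $x$ is at least that of $x'$.

Consider any fixed pair $x,x'$ of this form, and let $\Delta=\sigma(x)-\sigma(x')$. The two paths use different nodes at the last $n$ depths, so $\|\Delta\|^2\ge2nQL$. On the intervals $(1,R]$ of the blocks used by the two paths, the average control is within $L^2$ distance $C$ of $\sigma(x')$. This follows from regularity, faintness, and the bound
\[
\int_1^R|s(t,z)-s(t,z')|^2dt\le Q/2\qquad(|z-z'|\le1/R).
\]
Since the templates have equal norms, $\la\Delta,\sigma(x')\ra_{L^2}=-\|\Delta\|^2/2$. So the score of $x$ minus that of $x'$ is Gaussian, with variance $\|\Delta\|^2$ and mean at most $-\|\Delta\|^2/2+C\|\Delta\|$. It is nonnegative with probability at most $R^{-nQ/4+o(1)}$.

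This event depends on $x$ only through $b_j$ and $(x_j,\dots,x_{K-1})$. There are at most $2^K|\Gamma|^{n+1}=R^{n+1+o(1)}$ choices for these. Hence, for each $0\le k\le K-1$, the conditional probability that the rejections are as assumed and $n=k$ is at most
\begin{equation}\label{eq:union}
R^{\,1-(Q/4-1)k+o(1)}.
\end{equation}
For $k=0$ this bound is trivial.

\emph{Step 5: the listener's error.} If $bc$ is live, then $M|z_b-c|\le\frac12+3M\varrho\le1$, so $z_b=\phi_c(\sin(M(z_b-c)))$. Also $|z_{bc}-\sin(M(z_b-c))|\le e_b$. Therefore $|z_b-\phi_c(z_{bc})|\le2e_b/M$. Iterating along $b_0,\dots,b_j$, in the situation of Step 4, gives
\begin{equation}\label{eq:err}
|v^0-\theta|\le\sum_{b\text{ live}}e_b+C\ell\,M^{-(K-1-n)} .
\end{equation}
By \eqref{eq:good}, the sum has second moment $o(\eps^2)$. The complement of $\cG$ and the event of an incorrect rejection decision have total probability $O(\eps^{1+a/2})$.

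Since $(Q/4-1)n_0\ge2$, \eqref{eq:union} shows that $n\le n_0-1$ with probability tending to one. In that case the last term of \eqref{eq:err} is at most $C\ell\eps/M=o(\eps)$. Thus, for every $Q>4$,
\begin{equation}\label{eq:prob}
\PP(|v^0-\theta|\ge\eps/2)=o(1).
\end{equation}

Now let $Q=12$, so that $n_0=1$ and $\eps=M^{-(K-2)}$. By \eqref{eq:union} and $M\le R$, the last term of \eqref{eq:err} has second moment at most
\[
\sum_{k=0}^{K-1}R^{1-2k+o(1)}M^{-2(K-1-k)}\le R^{1+o(1)}M^{-2}\eps^2=R^{-1+4\delta+o(1)}\eps^2=o(\eps^2).
\]
Since $\ell^2\eps^{1+a/2}=o(\eps^2)$, we conclude that
\begin{equation}\label{eq:mse}
\E\min\{|v^0-\theta|^2,4\ell^2\}=o(\eps^2).
\end{equation}
All estimates so far are uniform in the shifts $\tau_k$.

\emph{Step 6: the energy.} Call a node central if it is reached from the root through central children. There is at most one at each depth. Consider a live central node. By \eqref{eq:bounds}, the interval $t\le1$ of its block costs $O(\log\ell)$, and its transmissions (c) and (d) cost $O(1)$. Apply Lemma \ref{lem:block} to $f=(16QL)^{-1}\int_1^R|u|^2dt$ and use \eqref{eq:eigen}. The rest of the block then has conditional expected energy at most $(1+\delta)^2QL/\lambda+o(1)$.

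All remaining energy is negligible for suitable shifts. To see this, take the $\tau_k$ independent and uniform. Whether there is a live central node $b$ of depth $k$, and the value of its $z_b$, do not depend on $\tau_k$. So, except with probability $16KM\varrho$, each such $z_b$ with $k\le K-2$ is farther than $8\varrho$ from every cell boundary of level $k$. When this and $\cG$ hold, an agent that is accurate at all central nodes joins only central nodes and never objects. There are at most $K\eta N$ other agents.

In every case an agent belongs to at most $2^K$ nodes and objects to at most two children of each, so it spends at most $C\ell^2$. The remaining expected energy is therefore at most $C\ell^2(\eta+M\varrho+\PP(\cG^c))=o(1)$. Hence some deterministic choice of the shifts gives
\begin{equation}\label{eq:total}
\cE\le\Big(\frac{(1+\delta)^2K}{(1-2\delta)(K-n_0-1)}\cdot\frac{Q^2}{Q-2}+o(1)\Big)\ell .
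\end{equation}

\emph{Step 7: from the listener to the agents.} By Lemma \ref{lem:weak}, there is a symmetric admissible control with $|v^i|\le\ell$ that satisfies \eqref{eq:prob} and \eqref{eq:total}, and also \eqref{eq:mse} if $Q=12$. By symmetry and Lemma \ref{lem:dec}, $H(\mu^i|\mu^0)\le C\ell\eps^a$ for every $i$. So \eqref{eq:transfer} turns \eqref{eq:prob} into $\cP(\eps)=o(1)$. If $Q=12$, it turns \eqref{eq:mse} into
\[
\cD\le o(\eps^2)+C\ell^3\eps^a+4\,\E\big[\theta^2\mathbf 1_{\{|\theta|>\ell\}}\big]=o(\eps^2).
\]
The coefficient in \eqref{eq:total} is arbitrarily close to $Q^2/(Q-2)$ when $\delta$ is small and $K$ is large. A diagonal argument with $Q\downarrow4$ proves (i), and one with $Q=12$ proves (ii).
\end{proof}

Finally we turn to Problem \ref{pro:lqg}.

\begin{theorem}[{\bf Optimal LQG Cost}]\label{th:cost}
Fix $a>2$. As $\kappa\to0$, uniformly in $N\ge\kappa^{-a/2}$,
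\[
V_N(\kappa)=\Big(\frac{36}5+o(1)\Big)\,\kappa\log\frac1\kappa .
\]
For small $\kappa$ and the same $N$, we have $\sqrt\kappa/100\le V_N^{\rm lin}(\kappa)\le4\sqrt\kappa$.
\end{theorem}

\begin{proof}
Theorem \ref{th:suf}(ii) with $\eps^2=\kappa$ gives the upper bound on $V_N$. For the lower bound, put $\eps^2=8\kappa\log(1/\kappa)$, so that $N\ge\eps^{-2}$. If $\cD>\eps^2$, the cost already exceeds the claimed value. Otherwise Theorem \ref{th:nec}(ii) gives $\cE\ge(36/5-o(1))\log(1/\kappa)$.

For linear controls put $\eps^2=\sqrt\kappa$. Either $\cD>\sqrt\kappa$, or Theorem \ref{th:nec}(iii) gives $\kappa\cE\ge\sqrt\kappa/100$. The single round $u^i_1=Z^i/\eps$ with $v^i=\eps Y^i_1$ has cost $1/N+\eps^2+2\kappa\eps^{-2}\le4\sqrt\kappa$.
\end{proof}

\begin{remark}
The observation \eqref{eq:obs} is linear and the cost integrands are convex, yet first-order conditions are not sufficient here. Take $u^i=0$ and $v^i=Z^i/2$, with cost $1/2$, and perturb by $h$ times a weak control. The law of $(\theta,Z^i)$ does not change, and $\rho=1+O(h)$ in $L^2$. Under the reference measure, $Z^i/2-\theta$ is centred and independent of $(Z^i,Y^i)$. So the cost is $1/2+O(h^2)$. This control is therefore stationary for every $\kappa$, although the optimal cost in Theorem \ref{th:cost} tends to zero.
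\end{remark}

\end{document}
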